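\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\NC}{\mathcal{N}_{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Alt}{Alt}

\begin{document}

\title{A derivation of Condorcet-consistent social decision rules from the symmetry of their deadlocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A social decision rule (SDR) is deadlocked at a profile of weak orders if every alternative is rejected when it is moved to the top together with some opponent. Yonta Mekuko, Moyouwou, N\'u\~nez and Andjiga characterized Condorcet-consistent SDRs by top consistency, top monotonicity, top rationality, top anonymity and top neutrality. We keep the first three axioms and weaken the last two. With at least three alternatives and four voters, it is enough that the \emph{set of deadlocks} be invariant under relabeling, provided that there is no vetoer and that unanimous indifference yields a tie. A variant covers two and three voters, so the earlier theorem follows in full. For at least four voters, we determine exactly which groups of relabelings suffice. We also show that the two provisos can replace top anonymity, top neutrality and top rationality in the companion characterization by Maskin monotonicity on the Condorcet domain.
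\end{abstract}

\noindent Social decision rule - Condorcet-consistency - Deadlock symmetry - Permutation group - Maskin monotonicity

\section{Introduction}

The classical axiomatizations of social decision rules (SDRs) start from anonymity and neutrality. This is so for scoring rules \citep{Smith,Young} and for majority rule between two alternatives \citep{May}. It remains so when May's theorem is extended to many alternatives. \citet{HOS} characterize the choice of the strict Condorcet winner on the problems which admit one. \citet{YMNA} characterize the whole class of Condorcet-consistent SDRs, and their theorem is the one we strengthen.

Their axioms concern the contests obtained by moving two alternatives to the top of every ranking. \emph{Top rationality} (TR) asks that one of the two be selected. \emph{Top monotonicity} (TM) asks that the contest respond to additional support. \emph{Top symmetry} (TS) is anonymity together with neutrality for these contests. The alternatives selected in all of their contests form the \emph{nice set}, and \emph{top consistency} (TC) makes it the winning set when it is nonempty. Theorem 1 of \citet{YMNA} states that TC, TM, TR and TS characterize Condorcet-consistency.

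Two lines of earlier work reduce the symmetry needed to obtain majority rule. The first keeps neutrality and asks that the outcome be invariant under a subgroup of the permutations of voters \citep{Packel}. With two alternatives, \citet{BHJTY} prove that May's theorem survives for the alternating group and, for almost all sizes of the electorate, for every $2$-transitive group. The second line asks that a rule behave well wherever majority rule does \citep{CK00,DM}. In particular, \citet{CK03} characterize the Condorcet rule on its own domain by strategy-proofness, non-imposition and non-dictatorship, for linear orders and an odd number of voters. For even electorates, \citet{CK15} use anonymity and neutrality, while \citet{BLT} modify the domain or use group strategy-proofness.

Our approach is to impose symmetry only on the \emph{failures} of a rule. Call a profile a \emph{deadlock} if its nice set is empty. \emph{Deadlock symmetry} (DS) says that a deadlock remains a deadlock when voters and alternatives are relabeled. It does not mention majorities and it does not say who wins. Even a serial dictatorship satisfies it. We therefore add two mild conditions. By \emph{no vetoer} (NV), no voter can secure the selection of her preferred alternative in every contest. By \emph{top indifference} (TI), a contest in which all voters are indifferent ends in a tie.

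Theorem \ref{main} states that, with at least three alternatives and four voters, TS can be replaced by DS, NV and TI. Given TM and TR, each of these is an immediate consequence of TS. With two or three voters the result holds with an equal veto condition in place of NV, so the earlier theorem is recovered for every electorate. May's argument is no longer available, because DS does not compare the outcome of a contest with that of a relabeled contest. We recover the equal treatment of voters and of alternatives from the cycles of the rule.

We then ask how many relabelings are needed. For at least four voters, Theorem \ref{groups} gives a necessary and sufficient condition on a group of joint relabelings of voters and alternatives. When the two are relabeled separately, the group acting on voters must contain the alternating group or one of six exceptional groups, the largest being the Mathieu group $M_{12}$. Finally, DS and TR can both be replaced by the requirement that no profile with a Condorcet winner be a deadlock. This gives a characterization on the Condorcet domain with no anonymity or neutrality axiom, for weak orders and at least four voters, whatever their parity (Theorem \ref{maskin}). It strengthens Theorem 2 of \citet{YMNA}. Since it assumes TM, it does not subsume the strategy-proofness results above.

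Several tools come from earlier work. Proposition \ref{mono} reworks Propositions 3 and 4 of \citet{YMNA}. Proposition \ref{veto} adapts the idea of \citet{MS}, who obtain a vetoer for acyclic and positively responsive rules, to rules that may have cycles. Rules are defined orbit by orbit as in \citet{BG}. Interchange properties of permutation groups were studied by \citet{CNS}. We derive the list of groups from classical results, and claim no priority for it as a statement of group theory.

Section 2 sets out the model and the axioms. Section 3 proves the characterization. Section 4 shows that the axioms are independent and determines the admissible groups. Section 5 treats the Condorcet domain.

\section{Notations and definitions}

There are $n\geq2$ voters, forming the set $N=\{1,\dots,n\}$, and $m\geq3$ alternatives, forming the finite set $A$. A profile $R\in W^N$ assigns a weak order $R_i$ on $A$ to each voter $i$. An SDR $C$ assigns a nonempty set $C(R)\subseteq A$ to each profile. We use the following notation, where $x$ and $y$ are distinct alternatives.

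\begin{itemize}
\item $R^{xy}$ is obtained from $R$ by moving $x$ and $y$ strictly above all other alternatives in every ranking. The ranking of $\{x,y\}$ and that of $A\setminus\{x,y\}$ are unchanged. Profiles of this form are called \emph{$2$-profiles}.

\item $V=\{-1,0,1\}^N$. The vector $v_{xy}(R)\in V$ has $i$th coordinate $1$, $0$ or $-1$ according as $x\succ_{R_i}y$, $x\sim_{R_i}y$ or $y\succ_{R_i}x$.

\item Vectors are ordered coordinatewise, and $v<w$ means $v\leq w$ and $v\neq w$. We put $\one=(1,\dots,1)$. A vector $v$ has \emph{type} $(p,q)$ if it has $p$ coordinates $1$ and $q$ coordinates $-1$. Its \emph{margin} is then $\mu(v)=p-q$.

\item $R\vartriangleright^{x,y}Q$ means that $v_{xt}(Q)\geq v_{xt}(R)$ for all $t\neq x$, and that $y\succcurlyeq_{R_i}x$ and $x\succ_{Q_i}y$ for some voter $i$.

\item A \emph{relabeling} is a pair of permutations $\gamma=(\pi,\sigma)\in S_N\times S_A$. It acts on vectors by $(\pi v)_{\pi(i)}=v_i$, and on profiles by $v_{\sigma(x)\sigma(y)}(\gamma R)=\pi v_{xy}(R)$.
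\end{itemize}

\begin{definition}
The set of Condorcet winners of $R$ is
\[
CW(R)=\{x\in A:\mu(v_{xy}(R))\geq0\text{ for all }y\neq x\}.
\]
An SDR is \emph{Condorcet-consistent} if it selects exactly $CW(R)$ at each profile where this set is nonempty.
\end{definition}

\begin{definition}
The \emph{nice set} of $R$ under $C$ is
\[
\NC(R)=\{x\in A:x\in C(R^{xy})\text{ for all }y\neq x\}.
\]
The profile $R$ is a \emph{deadlock} if $\NC(R)=\emptyset$.
\end{definition}

\begin{definition}
The axioms of \citet{YMNA} are as follows. Each is required for all profiles and alternatives that appear in it.
\begin{itemize}
\item \emph{Top consistency} (TC): if $\NC(R)\neq\emptyset$, then $C(R)=\NC(R)$.
\item \emph{Weak top consistency} (WTC): $\NC(R)\subseteq C(R)$.
\item \emph{Top rationality} (TR): $C(R^{xy})\cap\{x,y\}\neq\emptyset$.
\item \emph{Top monotonicity} (TM): if $x\in C(R^{xy})$, $z\neq x$ and $R\vartriangleright^{x,z}Q$, then $x\in C(Q^{xy})$ and $z\notin C(Q^{xy})$.
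\item \emph{Top symmetry} (TS): $C(\gamma R)=\sigma(C(R))$ for each $2$-profile $R$ and each relabeling $\gamma=(\pi,\sigma)$. The cases $\sigma=\mathrm{id}$ and $\pi=\mathrm{id}$ are top anonymity and top neutrality.
\end{itemize}
\end{definition}

We say that voter $i$ \emph{protects} the ordered pair $(x,y)$ if $x\in C(R^{xy})$ whenever $x\succ_{R_i}y$. A \emph{vetoer} is a voter who protects every ordered pair.

\begin{definition}
The axioms that will replace TS are as follows.
\begin{itemize}
\item \emph{Deadlock symmetry} (DS): if $R$ is a deadlock, so is $\gamma R$ for every relabeling $\gamma$.
\item \emph{Top indifference} (TI): if $v_{xy}(R)=0$, then $x,y\in C(R^{xy})$.
\item \emph{No vetoer} (NV): no voter is a vetoer.
\item \emph{Equal veto} (EV): either no voter protects any pair, or all voters are vetoers.
\item \emph{No added deadlock} (NAD): if $CW(R)\neq\emptyset$, then $R$ is not a deadlock.
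\end{itemize}
\end{definition}

NAD does not require the nice set to contain a Condorcet winner. Except for TC and WTC, all these axioms depend only on the values of $C$ on $2$-profiles.

\begin{definition}
For a subgroup $\Gamma$ of $S_N\times S_A$, let $\mathrm{DS}_\Gamma$ denote DS restricted to $\gamma\in\Gamma$. The group $\Gamma$ is \emph{exchanging} if, for all distinct $x,y\in A$ and every nonzero $u\in V$ with $\mu(u)=0$, some $(\pi,\sigma)\in\Gamma$ satisfies $\sigma(x)=y$, $\sigma(y)=x$ and $\pi u=-u$.
\end{definition}

The full group $S_N\times S_A$ is exchanging.

\section{Highlights on the axioms and characterization}

We first describe an SDR by its contests and compare the new axioms with TS. We then study cycles, from which the characterization follows.

\subsection{Consequences of top monotonicity}

\begin{proposition}\label{mono}
Assume that $C$ satisfies TM, that $x\in C(R^{xy})$ and that $v_{xy}(Q)\geq v_{xy}(R)$. Then $x\in C(Q^{xy})\subseteq\{x,y\}$. If $v_{xy}(Q)>v_{xy}(R)$, then $C(Q^{xy})=\{x\}$.
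\end{proposition}

\begin{proof}
Let $P$ be obtained from $R$ by moving $x$ and $y$ strictly below all other alternatives, keeping their relative ranking. Then $P^{xy}=R^{xy}$, and $P\vartriangleright^{x,z}Q^{xy}$ for every $z\notin\{x,y\}$. Such a $z$ exists, so TM gives the first claim.

Now suppose that the $i$th coordinate increases strictly. If its new value is $1$, then $P\vartriangleright^{x,y}Q^{xy}$ and TM excludes $y$. Otherwise it rises from $-1$ to $0$. Then $v_{yx}(R)\geq v_{yx}(Q)$, and the $i$th coordinate of $v_{yx}$ rises from $0$ at $Q$ to $1$ at $R$. If $y$ belonged to $C(Q^{xy})$, the case just treated would give $x\notin C(R^{xy})$, a contradiction.
\end{proof}

A \emph{system} is a family of maps $f_e:V\to\{-1,0,1\}$, indexed by the ordered pairs $e=(x,y)$ of distinct alternatives, such that
\begin{equation}\label{anti}
f_{yx}(-v)=-f_{xy}(v).
\end{equation}
It is \emph{responsive} if $f_e(v)\geq0$ and $w>v$ imply $f_e(w)=1$. By (\ref{anti}), this condition holds for $(x,y)$ if and only if it holds for $(y,x)$. It makes each $f_e$ nondecreasing. We put
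\[
U_f(R)=\{x\in A:f_{xy}(v_{xy}(R))\geq0\text{ for all }y\neq x\}.
\]
The \emph{majority system} is $f_e(v)=\sgn\mu(v)$. It is responsive and has $U_f=CW$.

Suppose that $C$ satisfies TM and TR. By Proposition \ref{mono}, $C(R^{xy})$ is $\{x\}$, $\{x,y\}$ or $\{y\}$, and depends on $R$ only through $v=v_{xy}(R)$. Set $f_{xy}(v)=1$, $0$ or $-1$ accordingly. We call $f$ \emph{the system of $C$}. It is responsive and $\NC=U_f$. The axiom TI says that $f_e(0)=0$ for all $e$. Voter $i$ protects $e$ if and only if $f_e(d^i)\geq0$, where $d^i$ has coordinate $1$ at $i$ and $-1$ elsewhere.

\begin{proposition}\label{build}
Let $f$ be a system with $f_e(\one)=1$ for all $e$. Let $C$ be an SDR such that $C(R)=U_f(R)$ whenever $U_f(R)\neq\emptyset$. Then $\NC=U_f$, and $C$ satisfies TC and TR. If $f$ is responsive, then $C$ satisfies TM and $f$ is its system.
\end{proposition}

\begin{proof}
The set $U_f(R^{xy})$ is $\{x\}$, $\{x,y\}$ or $\{y\}$ according as $f_{xy}(v_{xy}(R))$ is $1$, $0$ or $-1$. It therefore equals $C(R^{xy})$. This gives TR and $\NC=U_f$, hence TC. If $R\vartriangleright^{x,z}Q$, then $v_{xy}(Q)\geq v_{xy}(R)$, strictly when $z=y$. Responsiveness thus gives TM.
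\end{proof}

We write $C_f$ for the SDR of this kind that selects $A$ when $U_f(R)=\emptyset$.

\subsection{Comparison with top symmetry}

\begin{proposition}\label{weak}
\begin{enumerate}
\item[(a)] TS implies DS and EV.
\item[(b)] TS and TR imply TI.
\item[(c)] If $n\geq3$, EV and TM imply that no voter protects any pair, and so imply NV.
\item[(d)] TM, TI and NAD imply TR.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $(\gamma R)^{\sigma(x)\sigma(y)}=\gamma(R^{xy})$. Under TS it follows that $\NC(\gamma R)=\sigma(\NC(R))$, and that $\pi(i)$ protects $(\sigma(x),\sigma(y))$ whenever $i$ protects $(x,y)$.

(b) If $v_{xy}(R)=0$, the transposition of $x$ and $y$ fixes $R^{xy}$. One of them is selected by TR, so both are.

(c) If all voters were vetoers, both $x$ and $y$ would be selected at the vectors $(1,-1,0,0,\dots,0)$ and $(1,-1,1,0,\dots,0)$. This contradicts Proposition \ref{mono}.

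(d) The profile $P=R^{xy}$ has a Condorcet winner, so there is some $t\in\NC(P)$. If $t\notin\{x,y\}$, then $v_{xt}(P)=\one>0$. TI and Proposition \ref{mono} then give $C(P^{xt})=\{x\}$, a contradiction. Hence $t\in\{x,y\}$, and $t\in C(P^{xy})=C(R^{xy})$.
\end{proof}

Section 4 gives an SDR that satisfies DS, TI and NV, together with TC and TR, but is neither top anonymous nor top neutral.

\subsection{Deadlocks and cycles}

Throughout this subsection, $C$ satisfies TM, TR and TI, and $f$ is its system. In particular $f_e(v)=1$ whenever $v>0$.

A triple $(u,v,w)\in V^3$ is \emph{feasible} if each $(u_i,v_i,w_i)$ either is $(0,0,0)$ or contains both $1$ and $-1$. These thirteen patterns are exactly the values of $(v_{xy},v_{yz},v_{zx})$ for a weak order on three alternatives $x,y,z$. Feasibility does not depend on the order of the three vectors.

Given a feasible triple and distinct $x,y,z$, there is thus a profile $R$ with $v_{xy}(R)=u$, $v_{yz}(R)=v$ and $v_{zx}(R)=w$ in which all voters rank $x,y,z$ strictly above the rest. We say that $R$ \emph{realizes} $(x,y,z;u,v,w)$. Every other alternative loses its contests against $x$, $y$ and $z$. So $R$ is a deadlock if and only if each of these three loses to another of them, that is, if and only if
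\begin{equation}\label{dead}
f_{xy}(u)=f_{yz}(v)=f_{zx}(w)\neq0.
\end{equation}
When the triple is feasible and the common value is $1$, we call $(x,y,z;u,v,w)$ a \emph{cycle}.

A vector $v$ is \emph{safe} if $\mu(v)>0$ and $f_e(\pi v)=1$ for all $e$ and all $\pi\in S_N$. Every $v>0$ is safe. A triple is \emph{rotating} if each $(u_i,v_i,w_i)$ is a rearrangement of $(1,1,-1)$. A rotating triple is feasible and satisfies $u+v+w=\one$. The argument rests on two properties.
\begin{enumerate}
\item[(A)] In every cycle that contains a safe vector, all three margins are positive.
\item[(B)] In every cycle whose triple is rotating, all three margins are positive.
\end{enumerate}

\begin{remark}\label{link}
Call two distinct ordered pairs \emph{neighbors} if they have the same first entry or the same second entry. Any two ordered pairs are joined by a chain of neighbors. Indeed, $(x,y)$ is joined to $(a,b)$ through $(x,b)$ if $b\neq x$, and through $(a,y)$ if $a\neq y$. It is joined to $(y,x)$ through $(x,z)$ and $(y,z)$.

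For neighbors $e$ and $e'$, there is a neighbor $e''$ of $e'$ with the following property. If $(u,v,w)$ is feasible and
\[
f_e(u)=1,\qquad f_{e''}(v)=1,\qquad f_{e'}(-w)=-1,
\]
then $u,v,w$ are, in some order, the vectors of a cycle. For $e=(x,y)$ and $e'=(x,z)$, take $e''=(y,z)$ and the cycle $(x,y,z;u,v,w)$. For $e=(x,y)$ and $e'=(z,y)$, take $e''=(z,x)$ and the cycle $(x,y,z;u,w,v)$.
\end{remark}

\begin{proposition}\label{near}
Assume (A). If $e$ and $e'$ are neighbors and $f_e(u)=1$, then $f_{e'}(u)\geq0$.
\end{proposition}

\begin{proof}
By TI, $u\neq0$, so $v=(|u_1|,\dots,|u_n|)$ is safe. The triple $(u,v,-u)$ is feasible. If $f_{e'}(u)=-1$, Remark \ref{link} gives a cycle with these three vectors. By (A), both $\mu(u)$ and $\mu(-u)$ would be positive.
\end{proof}

A relabeled cycle is still a deadlock under DS, but it might run in the opposite direction. The next proof excludes this for the two kinds of cycles we need.

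\begin{proposition}\label{AB}
Assume that $C$ satisfies NAD, or $\mathrm{DS}_\Gamma$ for some exchanging group $\Gamma$. Then (A) and (B) hold.
\end{proposition}

\begin{proof}
Let $R$ realize a cycle $(x,y,z;u,v,w)$. Then $R$ is a deadlock.

Under NAD, $R$ has no Condorcet winner. By (\ref{dead}) applied to the majority system, the three margins are all positive or all negative. A safe vector has positive margin, and the margins of a rotating triple add up to $n$. This proves (A) and (B).

Now assume $\mathrm{DS}_\Gamma$. For $\gamma=(\pi,\sigma)\in\Gamma$, the profile $\gamma R$ is a deadlock that realizes $(\sigma(x),\sigma(y),\sigma(z);\pi u,\pi v,\pi w)$. By (\ref{dead}), the numbers
\[
f_{\sigma(x)\sigma(y)}(\pi u),\qquad f_{\sigma(y)\sigma(z)}(\pi v),\qquad f_{\sigma(z)\sigma(x)}(\pi w)
\]
have a common value $\varepsilon(\gamma)\in\{-1,1\}$.

We claim that all three margins are positive if $\varepsilon(\gamma)=1$ for all $\gamma\in\Gamma$. Suppose for instance that $\mu(u)\leq0$, and choose $u'\geq u$ with $\mu(u')=0$. By monotonicity, $f_{\sigma(x)\sigma(y)}(\pi u')=1$ for all $(\pi,\sigma)\in\Gamma$. In particular $f_{xy}(u')=1$, so $u'\neq0$. Since $\Gamma$ is exchanging, we also get $f_{yx}(-u')=1$. This contradicts (\ref{anti}) and proves the claim.

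If one of $u,v,w$ is safe, then $\varepsilon(\gamma)=1$ for all $\gamma$. Hence (A) holds.

Permuting the voters in a rotating triple gives a rotating triple. To prove (B), it is therefore enough to show that no rotating triple $(u,v,w)$ satisfies $f_{ab}(u)=f_{bc}(v)=f_{ca}(w)=-1$ for distinct $a,b,c$. Suppose that one does. Then $w\neq\one$, so $u+v=\one-w>0$, that is, $v>-u$. Since $f_{ba}(-u)=1$, Proposition \ref{near} gives $f_{bc}(-u)\geq0$. Responsiveness yields $f_{bc}(v)=1$, a contradiction.
\end{proof}

\begin{proposition}\label{veto}
Assume (A), (B) and $n\geq4$. Then a voter who protects one pair is a vetoer.
\end{proposition}

\begin{proof}
Suppose that voter $1$, say, protects some pairs but not all. By Remark \ref{link}, there are neighbors $e,e'$ with $f_e(d^1)\geq0$ and $f_{e'}(d^1)=-1$. Let $e''$ be as in that remark. Consider the following vectors.
\[
\begin{array}{c|rrrr}
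\text{voter}&1&2&3&4,\dots,n\\\hline
d^1&1&-1&-1&-1\\
p&1&-1&0&-1\\
q&1&-1&1&-1\\
v&1&-1&1&1\\
u&1&1&-1&-1
\end{array}
\]
Since $n\geq4$, we have $d^1<p<q<v$. Using responsiveness and Proposition \ref{near} in turn, we obtain
\[
f_e(p)=1,\quad f_{e'}(p)\geq0,\quad f_{e'}(q)=1,\quad f_{e''}(q)\geq0,\quad f_{e''}(v)=1.
\]
Also $f_e(u)=1$, because $u>d^1$. The triple $(u,v,-d^1)$ is rotating, and by Remark \ref{link} its vectors form a cycle. But $\mu(u)=4-n\leq0$, contrary to (B).
\end{proof}

\begin{proposition}\label{maj}
Assume (A) and $n\geq3$. If no voter protects any pair, then $f$ is the majority system.
\end{proposition}

\begin{proof}
For $3\leq k\leq n$, let $P(k)$ be the statement that the vectors of type $(k-1,1)$ are safe. By assumption $f_e(d^i)=-1$ for all $e$ and $i$. So (\ref{anti}) gives $P(n)$.

\medskip\noindent
\emph{Step 1. If $P(k)$ holds, then $f_e(u)\leq0$ for every $e$ and every $u$ with exactly $k$ nonzero coordinates and $\mu(u)\leq0$.}

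Fix a set $S$ of $k$ voters. For $Y\subseteq S$, let $[Y]$ be the vector equal to $1$ on $Y$, to $-1$ on $S\setminus Y$ and to $0$ outside $S$. Suppose that $f_e([Y])=1$ and $|Y|\leq k/2$. Since $[\emptyset]<0$, the set $Y$ is nonempty. Let $i\in Y$ and let $e'$ be a neighbor of $e$. The triple
\[
\bigl([Y],\ [S\setminus\{i\}],\ -[Y\setminus\{i\}]\bigr)
\]
has pattern $(1,-1,1)$ at $i$, $(1,1,-1)$ on $Y\setminus\{i\}$, $(-1,1,1)$ on $S\setminus Y$ and $(0,0,0)$ elsewhere. It is therefore feasible. Its second vector is safe and its first has nonpositive margin. By (A) and Remark \ref{link}, $f_{e'}([Y\setminus\{i\}])\geq0$. Responsiveness now gives
\[
f_{e'}\bigl([(Y\setminus\{i\})\cup\{j\}]\bigr)=1\qquad\text{for all }j\in(S\setminus Y)\cup\{i\}.
\]
This argument can be repeated. With $j=i$, it carries the equality $f_e([Y])=1$ along chains of neighbors to every ordered pair. With $j\neq i$, it replaces one member of $Y$. Hence $f_{ab}([Y'])=1$ for every pair $(a,b)$ and every $Y'\subseteq S$ with $|Y'|=|Y|$. Choose $Y'$ disjoint from $Y$. Then $-[Y]\geq[Y']$, so $f_{ba}(-[Y])=1=f_{ab}([Y])$. This contradicts (\ref{anti}).

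\medskip\noindent
\emph{Step 2. If $k\geq4$, then $P(k)$ implies $P(k-1)$.}

Step 1 applies to the type $(2,k-2)$. By (\ref{anti}), every $f_e$ is then nonnegative on the type $(k-2,2)$. Each vector of type $(k-2,1)$ has a zero coordinate, so it lies strictly above a vector of type $(k-2,2)$. Every $f_e$ therefore equals $1$ on the type $(k-2,1)$, whose margin is positive.

\medskip\noindent
\emph{Step 3. Conclusion.}

By Steps 1 and 2, $P(3)$ holds, and $f_e(u)\leq0$ whenever $\mu(u)\leq0$ and $u$ has at least three nonzero coordinates. Let $u$ have type $(1,1)$. On three suitable voters it reads $(1,-1,0)$. Let $v$ and $w$ read $(1,1,-1)$ and $(-1,1,1)$ on the same voters, and be zero elsewhere. They are safe by $P(3)$, and $(u,v,w)$ is feasible. Thus $f_e(u)=1$ would contradict (A). Every remaining vector with $\mu(u)\leq0$ satisfies $u\leq0$, and so $f_e(u)\leq f_e(0)=0$.

We have shown that $\mu(u)\leq0$ implies $f_e(u)\leq0$ for all $e$. By (\ref{anti}), $f_e$ vanishes on vectors of margin zero. A vector of positive margin lies strictly above one of margin zero, so $f_e$ equals $1$ there. Negative margins follow from (\ref{anti}).
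\end{proof}

\subsection{Unrestricted domain: a characterization by deadlocks}

\begin{theorem}\label{main}
Let $m\geq3$ and $n\geq4$. For an SDR $C$ on $W^N$, the following are equivalent:
\begin{enumerate}
\item[(i)] $C$ is Condorcet-consistent;
\item[(ii)] $C$ satisfies TC, TM, TR, TI, NV and DS;
\item[(iii)] $C$ satisfies TC, TM, TI, NV and NAD.
\end{enumerate}
For $n\in\{2,3\}$, the same holds with EV in place of NV.
\end{theorem}

\begin{proof}
\textbf{Sufficiency:} assume (ii) or (iii). In case (iii), TR holds by Proposition \ref{weak}(d). Let $f$ be the system of $C$. By Proposition \ref{AB}, it satisfies (A) and (B).

If $n\geq4$, no voter protects any pair, by NV and Proposition \ref{veto}. If $n=3$, the same follows from EV and Proposition \ref{weak}(c). In both cases $f$ is the majority system by Proposition \ref{maj}.

Let $n=2$. Voter $1$ protects $(x,y)$ if and only if $f_{xy}(1,-1)\geq0$, and voter $2$ protects $(y,x)$ if and only if $f_{xy}(1,-1)\leq0$. One of these holds, so by EV both do. Thus every $f_e$ vanishes at $(1,-1)$ and, by (\ref{anti}), at $(-1,1)$. All other vectors are comparable with $0$, so $f$ is again the majority system.

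Hence $\NC=U_f=CW$, and TC gives (i).

\medskip\noindent
\textbf{Necessity:} assume (i). Proposition \ref{build}, applied to the majority system, gives TC, TM, TR and $\NC=CW$. NAD follows. Since $C=CW$ on $2$-profiles, TS holds. Proposition \ref{weak} then gives DS, TI, EV and, for $n\geq3$, NV.
\end{proof}

\begin{remark}
By Proposition \ref{weak}, the axioms TC, TM, TR and TS imply (ii), in the version appropriate to $n$. So Theorem \ref{main} contains Theorem 1 of \citet{YMNA} for all $n\geq2$ and $m\geq3$. Moreover, the proof uses DS only at profiles in which three alternatives are unanimously ranked above the rest.
\end{remark}

\section{Independence of the axioms}

\subsection{Dropping one axiom}

Let $n\geq4$. For each axiom in Theorem \ref{main}(ii), we give an SDR that satisfies the other five and is not Condorcet-consistent. Below, $a$ and $b$ are fixed distinct alternatives.

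\paragraph{TC is needed.}
As in \citet{YMNA}, select $CW(R)$ on $2$-profiles and $A$ elsewhere. The other five axioms depend only on $2$-profiles, so they hold. The rule selects $A$ when all voters rank $a$ alone first and are indifferent among the rest.

\paragraph{TM is needed.}
Let $x$ beat $y$ if all voters strictly prefer $x$ to $y$, or if $(x,y)=(a,b)$ and at least one of voters $1$ and $2$ strictly prefers $a$ to $b$. All other contests are ties. This defines a system $f$, and $C_f$ satisfies TC, TR and TI.

A closed chain of defeats without repeated alternatives cannot consist of unanimous defeats only. It would thus consist of the defeat of $b$ by $a$ and a unanimous chain from $b$ to $a$. But then all voters strictly prefer $b$ to $a$, and $a$ does not beat $b$. So there is no deadlock, and DS holds. No voter protects $(b,a)$, so NV holds. This rule is neither top anonymous nor top neutral, and so it is not Condorcet-consistent.

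\paragraph{TR is needed.}
Let $T(R)$ be the set of alternatives that every voter ranks weakly above all others. Select $T(R)$ if it is nonempty. Otherwise select $A\setminus\{x,y\}$ if $R$ is a $2$-profile with top pair $\{x,y\}$, and $A$ if $R$ is not a $2$-profile. Then $x\in C(R^{xy})$ if and only if $v_{xy}(R)\geq0$, and in that case $C(R^{xy})\subseteq\{x,y\}$. Hence $\NC=T$, and TC, TM, TI, NV and DS hold. TR fails as soon as two voters have opposite strict preferences on the top pair.

\paragraph{TI is needed.}
Change the majority system only by setting $f_{ab}(0)=1$ and $f_{ba}(0)=-1$. This system is responsive and has no vetoer. The set $U_f(R)$ equals $CW(R)$, except that $b$ is removed when all voters are indifferent between $a$ and $b$. In that case $a$ is a Condorcet winner whenever $b$ is. So $C_f$ has the same deadlocks as majority rule, and DS holds.

\paragraph{NV is needed.}
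Let $f_e(v)$ be the first nonzero coordinate of $v$, and $f_e(0)=0$. This system is responsive, and $C_f$ is a serial dictatorship. It has no deadlock.

\paragraph{DS is needed.}
Neither $S_N\times\{\mathrm{id}\}$ nor $\{\mathrm{id}\}\times S_A$ is exchanging. By Theorem \ref{groups} below, neither the voter half nor the alternative half of DS can be dropped.

\begin{remark}
The statement with NV does not extend to all smaller electorates. For $n=2$, both voters are vetoers under majority rule. For $n=3$ and $A=\{a,b,c\}$, change the majority system by letting $f_{ab}$ and $f_{ac}$ equal $1$ on the type $(1,1)$ and $0$ on the type $(1,2)$. Define $f_{ba}$ and $f_{ca}$ by (\ref{anti}). This system is responsive, TI holds, and nobody protects $(b,c)$. A cycle $(a,b,c;u,v,w)$ would have $\mu(u)\geq0$, $\mu(v)>0$ and $w>0$. But feasibility and $w>0$ force $u+v\leq0$. The other orientation is symmetric. So $C_f$ has no deadlock and satisfies (ii), although it is not Condorcet-consistent.
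\end{remark}

\subsection{Restricting deadlock symmetry to a subgroup}

Say that a subgroup $G$ of $S_N$ \emph{swaps coalitions} if any two disjoint sets of voters of equal size are interchanged by some element of $G$. Equivalently, $u$ and $-u$ lie in the same $G$-orbit whenever $\mu(u)=0$.

A permutation group is \emph{$k$-homogeneous} if it is transitive on $k$-element sets. We write $\Alt(n)$ for the alternating group, and use the following facts about a group $G$ of degree $n$ that does not contain it.
\begin{enumerate}
\item[(F1)] If $G$ is $k$-homogeneous for all $k$, it is $AGL(1,5)$ with $n=5$, $PGL(2,5)$ with $n=6$, or one of $PSL(2,8)$ and $P\Gamma L(2,8)$ with $n=9$ \citep{BP}.
\item[(F2)] If $G$ is $k$-homogeneous and $5\leq k\leq n/2$, it is $k$-transitive \citep{LW}.
\item[(F3)] If $G$ is $2$-transitive of degree $6$, it is $PSL(2,5)$ or $PGL(2,5)$. If it is $2$-transitive of degree $8$, it is $AGL(1,8)$, $A\Gamma L(1,8)$, $PSL(2,7)$, $PGL(2,7)$ or $AGL(3,2)$, and the last three contain $PSL(2,7)$ in its $2$-transitive action. If it is $5$-transitive of degree $12$, it is $M_{12}$ \citep{Sims,DixMor}.
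\item[(F4)] If $G$ is primitive, it contains no cycle of prime length $p\leq n-3$. This is Jordan's theorem; see \citet{DixMor}.
\end{enumerate}

\begin{proposition}\label{list}
Let $n\geq4$. A subgroup $G$ of $S_N$ swaps coalitions if and only if it contains $\Alt(n)$ or a conjugate of the group of degree $n$ below, in its usual transitive action:
\[
\begin{array}{c|cccccc}
n&4&5&6&8&9&12\\\hline
\text{group}&C_2\times C_2&AGL(1,5)&PGL(2,5)&PSL(2,7)&PSL(2,8)&M_{12}
\end{array}
\]
\end{proposition}

\begin{proof}
\textbf{Sufficiency:} two disjoint $k$-sets are interchanged by a product of $k$ transpositions. If $k$ is odd, compose it with a transposition inside one of the sets when $k\geq3$, or outside both when $k=1$. So $\Alt(n)$ swaps coalitions.

For the other groups we count. Let $\alpha(\pi)$ and $\beta(\pi)$ be the numbers of vectors $u$ of margin zero with $\pi u=u$ and with $\pi u=-u$, respectively. For fixed $u$, the set $\{\pi\in G:\pi u=-u\}$ is empty or is a coset of the stabilizer of $u$. Hence $G$ swaps coalitions if and only if
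\[
\sum_{\pi\in G}\alpha(\pi)=\sum_{\pi\in G}\beta(\pi).
\]
If $\pi$ has cycle lengths $\ell_1,\dots,\ell_r$, then $\alpha(\pi)$ is the constant term of $\prod_j(t^{-\ell_j}+1+t^{\ell_j})$. Moreover $\beta(\pi)=3^h$, where $h$ is the number of cycles of even length. The table lists each cycle type, followed by the number of elements of that type and the value of $\alpha$. The cycle types are standard; for $M_{12}$ see \citet{Atlas}. In each row, both sums equal the last entry.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{9.2cm}|r|}
\hline
Group & Cycle type (number of elements, $\alpha$) & Sum\\\hline
$C_2\times C_2$ & \raggedright $1^4\,(1,19)$; $2^2\,(3,3)$ & 28\\\hline
$AGL(1,5)$ & \raggedright $1^5\,(1,51)$; $1^12^2\,(5,3)$; $1^14^1\,(10,1)$; $5^1\,(4,1)$ & 80\\\hline
$PGL(2,5)$ & \raggedright $1^6\,(1,141)$; $1^22^2\,(15,13)$; $2^3\,(10,7)$; $3^2\,(20,3)$; $1^24^1\,(30,3)$; $1^15^1\,(24,1)$; $6^1\,(20,1)$ & 600\\\hline
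$PSL(2,7)$ & \raggedright $1^8\,(1,1107)$; $2^4\,(21,19)$; $1^23^2\,(56,9)$; $4^2\,(42,3)$; $1^17^1\,(48,1)$ & 2184\\\hline
$PSL(2,8)$ & \raggedright $1^9\,(1,3139)$; $1^12^4\,(63,19)$; $3^3\,(56,7)$; $1^27^1\,(216,3)$; $9^1\,(168,1)$ & 5544\\\hline
$M_{12}$ & \raggedright $1^{12}\,(1,73789)$; $2^6\,(396,141)$; $1^42^4\,(495,701)$; $1^33^3\,(1760,61)$; $3^4\,(2640,19)$; $2^24^2\,(2970,13)$; $1^44^2\,(2970,61)$; $1^25^2\,(9504,9)$; $6^2\,(7920,3)$; $1^12^13^16^1\,(15840,5)$; $4^18^1\,(11880,1)$; $1^22^18^1\,(11880,5)$; $2^1\,10^1\,(9504,1)$; $1^1\,11^1\,(17280,1)$ & 1140480\\\hline
\end{tabular}
\end{center}

\noindent
\textbf{Necessity:} suppose that $G$ swaps coalitions and does not contain $\Alt(n)$. Let $k<n/2$. Two $k$-sets that differ in one element are both disjoint from some third $k$-set, so they lie in the same orbit. Thus $G$ is $k$-homogeneous for all $k<n/2$. For odd $n$, take complements and apply (F1).

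For $n=4$, the group $G$ is transitive, so it is cyclic or contains the transitive $C_2\times C_2$. The group generated by $(1\,2\,3\,4)$ does not interchange $1$ and $2$, which excludes the cyclic case.

Now let $n\geq6$ be even. Then $G$ is $2$-homogeneous and interchanges any two voters. So it is $2$-transitive, and hence primitive.

If $n=6$, by (F3) we need only exclude $PSL(2,5)$. An element that interchanges complementary triples has even order and no fixed point. But each element of even order in $PSL(2,5)$ fixes two points.

If $n=8$, by (F3) we need only exclude $A\Gamma L(1,8)$, which contains $AGL(1,8)$. The stabilizer of the subset $\{0,1\}$ of $\mathbb{F}_8$ is generated by $t\mapsto t^2+1$, which acts as a $6$-cycle on the other points. Identify these points with $\mathbb{Z}/6\mathbb{Z}$ along the cycle. No translation sends $\{0,1,3\}$ to $\{2,4,5\}$, so these two triples are not interchanged.

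If $n=12$, then $G$ is $M_{12}$ by (F2) and (F3).

In the remaining cases there is a prime $p$ with $n/2+1<p\leq n-3$. Take $p=7$ for $n=10$ and $p=11$ for $n\in\{14,16\}$. For $n\geq18$ there are at least three primes in $(n/2,n]$ \citep{Ram}, and only $n/2+1$ and $n-1$ have to be avoided. This prime divides the orbit length $\binom{n}{n/2-1}$, and hence divides $|G|$. Since $2p>n$, an element of order $p$ is a $p$-cycle. This contradicts (F4).
\end{proof}

\begin{theorem}\label{groups}
Let $m\geq3$ and $n\geq4$, and let $\Gamma$ be a subgroup of $S_N\times S_A$. The axioms TC, TM, TR, TI, NV and $\mathrm{DS}_\Gamma$ characterize the Condorcet-consistent SDRs if and only if $\Gamma$ is exchanging.

For $\Gamma=G\times H$, this holds if and only if any two alternatives are interchanged by an element of $H$, and $G$ is one of the groups described in Proposition \ref{list}.
\end{theorem}

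\begin{proof}
\textbf{Sufficiency:} Condorcet-consistent SDRs satisfy all these axioms by Theorem \ref{main}. In the other direction, the proof of that theorem uses DS only through Proposition \ref{AB}, which holds for every exchanging group.

\medskip\noindent
\textbf{Necessity:} suppose that the exchanging condition fails at $(x,y,u)$, where $u\neq0$ and $\mu(u)=0$. Put
\[
O=\{(\sigma(x),\sigma(y),\pi u):(\pi,\sigma)\in\Gamma\},\qquad O^*=\{(b,a,-v):(a,b,v)\in O\}.
\]
These are the $\Gamma$-orbits of $(x,y,u)$ and $(y,x,-u)$. By assumption they are distinct, hence disjoint. Define $f_{ab}(v)$ to be $1$ if $(a,b,v)\in O$, to be $-1$ if $(a,b,v)\in O^*$, and to be $\sgn\mu(v)$ otherwise.

This system differs from the majority system only at nonzero vectors of margin zero. So it is responsive, $f_e(0)=0$, and $f_e(d^i)=-1$ for all $e$ and $i$. By Proposition \ref{build}, $C_f$ satisfies TC, TM, TR, TI and NV. Since $O$ and $O^*$ are orbits, $U_f(\gamma R)=\sigma(U_f(R))$ for all $\gamma=(\pi,\sigma)\in\Gamma$. This gives $\mathrm{DS}_\Gamma$. Yet when $v_{xy}(R)=u$, we have $C_f(R^{xy})=\{x\}$ and $CW(R^{xy})=\{x,y\}$.

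Finally, $G\times H$ is exchanging exactly when $H$ interchanges any two alternatives and $G$ swaps coalitions.
\end{proof}

The counterexample in this proof satisfies $C_f(\gamma R)=\sigma(C_f(R))$ for all $\gamma\in\Gamma$ and all profiles. So when a group is too small for the symmetry of deadlocks to give the characterization, it is also too small for the symmetry of the winning sets to give it.

\section{The Condorcet domain and Maskin monotonicity}

Let $W_*^N$ be the set of profiles with $CW(R)\neq\emptyset$, and let $C$ be an SDR defined on $W_*^N$ only. This domain contains all $2$-profiles. So the nice set and the axioms TM, TI, NV and EV keep the meaning given in Section 2. WTC is required at the profiles of $W_*^N$.

\begin{definition}
$C$ is \emph{Maskin monotonic} (MM) if, for all $R,Q\in W_*^N$, we have $x\in C(Q)$ whenever $x\in C(R)$ and $v_{xt}(Q)\geq v_{xt}(R)$ for all $t\neq x$. This is the version of the condition of \citet{Maskin} used by \citet{YMNA}.
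\end{definition}

Their Theorem 2 characterizes $CW$ on this domain by WTC, MM, TM, TR and TS. The last two axioms can be replaced by TI and NV.

\begin{theorem}\label{maskin}
Let $m\geq3$ and $n\geq4$. An SDR $C$ on $W_*^N$ is Condorcet-consistent if and only if it satisfies WTC, MM, TM, TI and NV. For $n\in\{2,3\}$, the same holds with EV in place of NV.
\end{theorem}

\begin{proof}
\textbf{Sufficiency:} let $R\in W_*^N$ and $x\in C(R)$. For every $y\neq x$, passing from $R$ to $R^{xy}$ lowers $x$ in no comparison, so MM gives $x\in C(R^{xy})$. Together with WTC this yields $\NC(R)=C(R)\neq\emptyset$, as in Proposition 8 of \citet{YMNA}.

Extend $C$ to $W^N$ by selecting $\NC(R)$ when it is nonempty and $A$ otherwise. The values on $2$-profiles are unchanged, so the extension has the same nice sets and still satisfies TM, TI and NV (or EV). It satisfies TC by construction, and NAD by the previous paragraph. By Theorem \ref{main}(iii), it is Condorcet-consistent. Hence $C=CW$ on $W_*^N$.

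\medskip\noindent
\textbf{Necessity:} the rule $CW$ extends to a Condorcet-consistent SDR on $W^N$. So it satisfies WTC, TM, TI and NV (or EV) by Theorem \ref{main}. It satisfies MM because an alternative whose margins do not decrease remains a Condorcet winner.
\end{proof}

\end{document}
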